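# Dropout Networks Are Expectation-Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction of a dropout network is an average over exponentially many masks. Weight scaling keeps only the first moment of the mask, and Ma et al. (2017) call a network expectation-linear when this is enough. Many networks are not. We prove that every network with bounded layer norms has a higher-order version of the property: its ensemble prediction is determined, to accuracy $\varepsilon$ relative to a norm-based scale, by the moments of the mask up to order
$$k=O\big(\varepsilon^{-6}\log^{11/2}(2L/\varepsilon)\big),$$
where $L$ is the depth. In the language of pseudorandomness, polylogarithmic independence fools norm-bounded deep networks. The order does not depend on the width, the input dimension or the dropout rates, and the activations may be arbitrary 1-Lipschitz functions. Polynomial dependence on $1/\varepsilon$ and polylogarithmic dependence on $L$ are both necessary. As a consequence, one explicit list of masks reproduces the ensemble's class probabilities and training loss for all weights and inputs at once. At fixed relative accuracy, this gives deterministic dropout inference in polynomial time at fixed depth and in quasi-polynomial time at any depth.

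## 1 Introduction

Dropout (Hinton et al., 2012; Srivastava et al., 2014) trains an ensemble of exponentially many sub-networks that share weights. At test time the ensemble is either sampled or replaced by a single network with scaled weights. The error of the second rule is the *inference gap*. Ma et al. (2017) bounded it in terms of the gaps, variances and operator norms of the layers, and proposed a regularizer that trades likelihood for a smaller gap. For a given network, however, the gap is a fixed number that further computation does not reduce. This leaves a basic question: can the ensemble of a given deep network be evaluated deterministically, to a prescribed accuracy, without enumerating it?

Baldi & Sadowski (2013) analyzed weight scaling in logistic networks. Wang & Manning (2013) used Gaussian approximations, and Bulò et al. (2016) distilled the ensemble into a second network. Neither method has a worst-case error that can be made arbitrarily small. Manita et al. (2022) constructed particular networks whose random and deterministic modes agree. Chizat et al. (2025) and Maass & Chizat (2026) identified scaling limits in which the forward noise disappears. None of these results evaluates an arbitrary given network whose noise is substantial.

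A separate literature asks when $k$-wise independent bits can replace independent ones. They can for small constant-depth Boolean circuits (Bazzi, 2009; Braverman, 2010), for halfspaces (Diakonikolas et al., 2010), and for thresholds of low-degree polynomials (Kane, 2011; see arXiv:2612.47788 for recent progress). The required $k$ grows exponentially with the depth of a circuit and at least linearly with the degree of a polynomial. We know of no earlier theorem of this kind for deep networks of unrestricted width under operator norm bounds alone.

We prove such a theorem, with $k$ only *polylogarithmic in the depth*. The main tool is an approximate coupling between independent and $k$-wise independent masks (§3). In general no true coupling keeps these masks close. We construct a signed one whose negative mass on rectangles is extremely small, and show that a coordinatewise activation only tests rectangles. This gives a bound for one layer and then for a whole network (§4). We then derive a deterministic inference rule and prove lower bounds on $k$ (§5).

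## 2 Dropout Neural Networks

This section fixes the model and the scale against which errors are measured.

### 2.1 DNNs and Notations

A network with $L$ layers computes
$$\mathbf h^{(0)}=x,\qquad \mathbf h^{(l)}=f_l\big(\mathbf h^{(l-1)}\odot\gamma^{(l)}\big),\qquad l=1,\dots,L. \tag{1}$$
Each coordinate of the random mask $\Gamma^{(l)}$ equals 1 with probability $p_l\in(0,1]$ and equals 0 otherwise. The value $p_l=1$ means that layer $l$ has no dropout. Let $S\in\{0,1\}^N$ collect the nonconstant mask bits, and let $\nu$ be their product law. We write $\mathbf H^{(l)}$ for the random output of layer $l$. Norms of vectors and tensors are Euclidean, and all implied constants are absolute.

**Definition 1 (Bounded Layer).** A layer is *$B$-bounded* if it has the form $f(h)=Ah+U\sigma(Wh)+b$, where $\sigma$ applies a 1-Lipschitz function to each coordinate and
$$\|Ah+Uw\|^2+\|Wh\|^2\le B^2\|h\|^2+\|w\|^2\qquad\text{for all vectors } h,w. \tag{2}$$

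Different coordinates may use different functions, so $\sigma$ absorbs biases. Condition (2) is a quadratic certificate of the kind used by Fazlyab et al. (2019). It implies that $f$ is $B$-Lipschitz and that $\|W\|_{\mathsf{op}}\le B$. It is preserved by placing layers side by side and by discarding outputs. The main examples are these.

- A dense or convolutional layer $\sigma(Wh)$, with ReLU, sigmoid, tanh or any other 1-Lipschitz activation, is $\|W\|_{\mathsf{op}}$-bounded. Take $A=0$ and $U=I$.
- Sorting a pair (Anil et al., 2019) is 1-bounded. Take $W=(1,-1)/\sqrt2$, $U=W^T$, $A=I-W^TW$ and $\sigma(t)=|t|$. The first output is the maximum. With $\sigma(t)=\sqrt2\log(2\cosh(t/\sqrt2))$ it is $\log(e^{h_1}+e^{h_2})$ instead.
- The residual layer $h-2W^T\mathrm{ReLU}(Wh+b')$ with $\|W\|_{\mathsf{op}}\le1$ (Meunier et al., 2022) is 1-bounded. Take $A=I-W^TW$, $U=-W^T$ and $\sigma(t)=|t+b'|+b'$.

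From now on, $f_l$ is $B_l$-bounded for each $l$.

### 2.2 Dropout Inference and Gap

Define the *noise scale* of the network at $x$ by
$$R=\sum_{l:\,p_l<1}\beta_l\prod_{i=l}^LB_i,\qquad \beta_l^2=\mathrm E_\nu\|\mathbf H^{(l-1)}\|^2. \tag{3}$$
For example, a network with 1-bounded layers and input dropout has $R=\|x\|$ at every width and depth.

Replacing the masks by their means, starting from the last layer, shows that
$$\big\|\mathrm E_\nu\mathbf H^{(L)}-\mathbf h^{(L)}(x,\mathrm E S)\big\|\le R/2 .$$
Equality holds for the single unit $|\Gamma-1/2|$ with $x=1$ and $p_1=1/2$. Thus $R/2$ is the worst-case error of weight scaling. Our goal is error $\varepsilon R$ for any $\varepsilon>0$.

A law $\mu$ is *$k$-wise independent* if it has the same marginal as $\nu$ on every set of at most $k$ coordinates. For masks, this says that $\mu$ and $\nu$ have the same moments up to order $k$.

## 3 Dropout Masks and Approximate Couplings

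The usual way to compare two laws on a Lipschitz function is to couple them. That fails here. A $k$-wise independent law on fair bits can have only $N^{O(k)}$ atoms, and then a typical independent mask differs from every atom in almost half of its bits. We therefore weaken the notion of a coupling.

Write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$, and put $\bar\mu(\mathcal A)=\min\{\mu(\mathcal A),1-\mu(\mathcal A)\}$.

**Definition 2 (Approximate Coupling).** Let $\mu,\nu$ be probability measures on one space, and let $0<\kappa\le1/2$. A linear map $K:L^2(\nu)\to L^2(\mu)$ is a *$(\delta,\kappa)$-coupling* if

1. $K1=1$, $\ \mathrm E_\mu Kf=\mathrm E_\nu f$ and $\|Kf\|_\mu\le\|f\|_\nu$ for all $f$;
2. $\langle 1_{\mathcal A},K1_{\mathcal E}\rangle_\mu\ge-\delta\,\big(\bar\mu(\mathcal A)\,\bar\nu(\mathcal E)\big)^{1/2+\kappa}$ for all measurable sets $\mathcal A,\mathcal E$.

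The conditional expectation operator of a true coupling has $\delta=0$.

We will represent mask bits as thresholded Gaussians. For the standard Gaussian measure on $\mathbb R^N$, let $f_j$ be the degree-$j$ Hermite component of $f$, and let $T_\tau f=\sum_je^{-\tau j}f_j$ be the Ornstein–Uhlenbeck semigroup.

**Theorem 1.** *Let $\nu$ be the standard Gaussian measure on $\mathbb R^N$, and let $0<\tau,\delta\le1/2$. There is an integer $D=O\big(\tau^{-3/2}\log^{11/2}\frac1{\tau\delta}\big)$, with $e^{-\tau D}\le\tau$, such that*
$$Kf=\tau\,\mathrm E_\nu f+(1-\tau)\sum_{j=0}^De^{-\tau j}f_j \tag{4}$$
*is a $(\delta,\tau/16)$-coupling for every $4D$-wise independent $\mu$.*

The proof is in Appendix A. What matters is that $D$ is free of $N$ and only polylogarithmic in $1/\delta$. To obtain this, we show that $T_\tau1_{\mathcal E}$ is very close in $L^2$ to the square of a low-degree polynomial. A square remains nonnegative under $\mu$.

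Approximation by low-degree squares is an idea from Lee, Raghavendra & Steurer (2015). Lee, Mehrotra & Zampetakis (2026) square smoothed indicators to obtain $L^1$ approximations, with degree polynomial in the inverse error. Our proof also adapts a complex-analytic argument of Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020).

## 4 Expectation-Polynomial Dropout Neural Networks

We treat a single layer first and then a deep network. Fix a $(\delta,\kappa)$-coupling $K$. For a bounded measurable function $z$, scalar or vector valued, define
$$
\begin{aligned}
d(z)^2&=\|z\|_\mu^2+\|z\|_\nu^2-2\langle z,Kz\rangle_\mu\\
&=\|z-Kz\|_\mu^2+\big(\|z\|_\nu^2-\|Kz\|_\mu^2\big),
\end{aligned}\tag{5}
$$
where $K$ acts on each coordinate. Also put $s_\nu(z)=\|z-\mathrm E_\nu z\|_\nu$, and define $s_\mu$ likewise.

For a true coupling, $d(z)$ is the root mean square distance between the two coupled values of $z$. In general, the second line of (5) shows that $d^2$ is a positive semidefinite quadratic form that vanishes on constants, and that
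$$\|\mathrm E_\mu z-\mathrm E_\nu z\|\le d(z),\qquad s_\mu(z)\le d(z)+s_\nu(z). \tag{6}$$

**Theorem 2.** *Suppose $\xi=4\sqrt\delta/\kappa\le1$. For every $B$-bounded layer $f$ and every bounded vector-valued function $h$,*
$$d(f(h))\le B\big(d(h)+\xi\,s_\nu(h)\big),\qquad s_\nu(f(h))\le B\,s_\nu(h).$$

By Theorem 2 (proof in Appendix B.1), a bounded layer acts on $d$ almost as it would on a true distance. The error does not depend on the number of units, and Theorem 1 makes it smaller than $1/L$ at a polylogarithmic cost.

Expectation-linearity compares $\nu$ with the point mass at its mean, which has the same first moments. The next definition uses higher moments.

**Definition 3 (Expectation-polynomial Network).** A network is *$(k,\Delta)$-expectation-polynomial* at $x$ if $\|\mathrm E_\mu\mathbf H^{(L)}-\mathrm E_\nu\mathbf H^{(L)}\|\le\Delta$ for every $k$-wise independent law $\mu$ of the mask $S$.

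We can now state the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1$ and*
$$k\ge k(L,\varepsilon):=\big\lceil C\varepsilon^{-6}\log^{11/2}(2L/\varepsilon)\big\rceil .$$
*Then every $L$-layer network (1) is $(k,\varepsilon R)$-expectation-polynomial at every input.*

The proof is in Appendix B.2. The theorem assumes nothing about the data, the training procedure, or how close the layers are to linear. The law $\mu$ may correlate bits in different layers, and may depend on the weights and the input. For a scalar output, linear programming duality (Bazzi, 2009) turns the conclusion into degree-$k$ polynomials of the mask with
$$P_-\le\mathbf H^{(L)}\le P_+\ \text{ at every mask},\qquad \mathrm E_\nu[P_+-P_-]\le2\varepsilon R .$$

The scale $R$ gives no credit for the fact that dropping units shrinks the signal. That credit is available when different layers use independent masks.

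**Theorem 4.** *Suppose that under $\mu$ the masks $\Gamma^{(1)},\dots,\Gamma^{(L)}$ are mutually independent and each is $k(L,\varepsilon)$-wise independent. Then*
$$\|\mathrm E_\mu\mathbf H^{(L)}-\mathrm E_\nu\mathbf H^{(L)}\|\le\varepsilon\sum_{l:\,p_l<1}\beta_lB_l\prod_{i>l}\big(B_i\sqrt{p_i}\big).$$

When $B_i\sqrt{p_i}\le1$ and the $\beta_lB_l$ are bounded, this bound grows at most linearly in the depth. The proof is in Appendix B.3.

## 5 Deterministic Dropout Inference

We first turn Theorem 3 into an inference rule, and then ask how small $k$ can be.

### 5.1 One List of Masks for All Networks

**Theorem 5.** *Suppose that the $p_l$ are multiples of $2^{-b}$ and that the network outputs $c\ge2$ logits. Let $k=k(L+\lceil\log_2c\rceil+1,\varepsilon)$. There is an explicit list of at most $(2\max\{N,2^b\})^k$ masks, depending only on $k$ and the keep probabilities of the $N$ bits, with the following property. For all weights and all inputs, replacing $\nu$ by the uniform law on the list changes*

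1. *the mean of the logit vector by at most $\varepsilon R$;*
2. *the law of each logit by at most $\varepsilon R$ in Wasserstein-1 distance;*
3. *the mean softmax probability of each class by at most $\varepsilon R$;*
4. *the expected cross-entropy loss for each label by at most $\sqrt2\,\varepsilon R$.*

The proof is in Appendix C.1. For fixed $b$, $c$, $L$ and $\varepsilon$, the number of forward passes is polynomial in $N$, against $2^N$ for enumeration. It remains quasi-polynomial in the size of the network at any depth, even for inverse polylogarithmic $\varepsilon$. The trained weights are left unchanged.

Part 2 covers the predictive distributions that Monte Carlo dropout estimates (Gal & Ghahramani, 2016). Part 4 says that one deterministic objective approximates the dropout training objective uniformly over any set of parameters on which $R$ is bounded, for every data distribution.

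### 5.2 On the Number of Moments Required

**Theorem 6.** *For every $k\ge1$ there are networks with input dropout $p_1=1/2$ and $k$-wise independent laws $\mu$ such that*

1. *$L\le\log_2(2k)$ and $|\mathrm E_\mu\mathbf H^{(L)}-\mathrm E_\nu\mathbf H^{(L)}|\ge R/\sqrt{8k}>0$;*
2. *$L\le2^{O(k)}$ and $|\mathrm E_\mu\mathbf H^{(L)}-\mathrm E_\nu\mathbf H^{(L)}|\ge R/8>0$.*

By Theorem 6 (proof in Appendix C.2), when $\varepsilon<1/8$ and $L\ge2\log_2(1/\varepsilon)$, the order in Theorem 3 must be $\Omega(\varepsilon^{-2}+\log L)$. In this range the optimal order is therefore
$$\big(\varepsilon^{-1}\log L\big)^{\Theta(1)} .$$
Part 2 also shows that a bound on the Jacobian of each layer would not suffice, since its whole network could then be counted as one Lipschitz layer. Some structure such as Definition 1 is needed.

## 6 Conclusions

Polylogarithmically many moments of the mask determine the ensemble prediction of a norm-bounded dropout network, whatever its width. The inference gap can therefore be reduced deterministically to any prescribed level, without retraining.

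The result is theoretical and has two limitations. First, $R$ contains a product of layer norms, which is large in many trained networks, and the list in Theorem 5 is far longer than a Monte Carlo sample of the same accuracy. Second, the exponents are not sharp. The exponent of $1/\varepsilon$ lies between 2 and 6, and that of $\log L$ lies between 1 and $11/2$. We leave their exact values open.

# Appendix

## A Dropout Masks and Approximate Couplings

In this appendix $\nu$ is the standard Gaussian measure and $\|\cdot\|_p$ is the norm of $L^p(\nu)$. We use three standard facts, each valid in every dimension.

- **(G1)** For $p\ge2$, $\ \|f_j\|_p\le(p-1)^{j/2}\|f_j\|_2$ (Nelson, 1973).
- **(G2)** If $z\in\mathbb C$ and $|1-z^2|\le2(1-|z|^2)$, then $\|\sum_jz^jf_j\|_4\le\|f\|_4$ for every polynomial $f$ (Weissler, 1979, with both exponents equal to 4).
- **(G3)** If $g$ is smooth with bounded derivatives, then $\mathrm E_\nu\|\nabla^mg\|^2=\sum_jj(j-1)\cdots(j-m+1)\|g_j\|_2^2$.

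For $\alpha>0$, put $\|f\|_*=\max\{\alpha^{-1/2}\|f\|_2,\ \alpha^{-1/4}\|f\|_4\}$. The first lemma is a dual, Gaussian form of a tail-space estimate of Eskenazis & Ivanisvili (2020, Theorem 11).

**Lemma 7.** *Let $u\in L^4(\nu)$ be real, let $0<t\le1$, and let $n\ge0$ be an integer. There is a real polynomial $P$ of degree at most $n$ with $\|T_tu-P\|_*\le\exp(-nt^{3/2}/3)\,\|u\|_*$.*

*Proof.* The distance to the polynomials of degree at most $n$ is attained and is continuous in $u$. By density we may assume that $u$ is a polynomial.

Let $\Omega=\{z:|1-z^2|<2(1-|z|^2)\}$ and $w=(1-z)/(1+z)$. Since $\operatorname{Re}w/|w|=(1-|z|^2)/|1-z^2|$, the map $z\mapsto w$ takes $\Omega$ conformally onto the sector $|\arg w|<\pi/3$. Hence
$$\phi(z)=\frac{1-w^{3/2}}{1+w^{3/2}}$$
maps $\Omega$ conformally onto the unit disc, with $\phi(0)=0$.

Let $\ell$ be a complex linear functional of norm one for $\|\cdot\|_*$ that vanishes on polynomials of degree at most $n$. The function $z\mapsto\ell(\sum_jz^ju_j)$ is holomorphic and vanishes to order at least $n$ at 0. By (G2) and Parseval's identity it is bounded by $\|u\|_*$ on $\Omega$. The Schwarz lemma gives $|\ell(T_tu)|\le\phi(e^{-t})^n\|u\|_*$.

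At $z=e^{-t}$ we have $w=\tanh(t/2)\ge t/3$, so $\phi(e^{-t})\le e^{-2w^{3/2}}\le e^{-t^{3/2}/3}$. The Hahn–Banach theorem gives a complex approximant, and we take its real part. ∎

**Lemma 8.** *Let $0<\tau,\eta\le1/2$, let $\mathcal E$ be measurable, and put $\alpha=\bar\nu(\mathcal E)$. There is a polynomial $P$ of degree $O(\tau^{-3/2}\log^{11/2}(1/\eta))$ with*
$$\|T_\tau1_{\mathcal E}-P^2\|_2\le4\eta\sqrt\alpha,\qquad\|P\|_2^2\le(1+\eta)^2\nu(\mathcal E).$$

*Proof.* If $\alpha=0$, a constant $P$ works. Otherwise set
$$F=T_\tau1_{\mathcal E},\qquad\psi(v)=v\sqrt{\frac{1+\eta^2}{v+\eta^2}},\qquad g=\psi(F),\qquad m=\lceil2\log_2(1/\eta)\rceil+2 .$$
Note that $0\le F\le1$ and $\mathrm E_\nu[F(1-F)]\le\alpha$.

*Step 1: $g$ is nearly a square root of $F$.* Direct calculation gives
$$0\le F-g^2=\frac{\eta^2F(1-F)}{F+\eta^2}\le\eta\sqrt{F(1-F)},\qquad\text{so}\qquad\|F-g^2\|_2\le\eta\sqrt\alpha. \tag{7}$$
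Also $F\le g\le\sqrt F$. Let $c_0=0$ if $\nu(\mathcal E)\le1/2$, and $c_0=1$ otherwise. Then $|g-c_0|\le1$ and $\|g-c_0\|_2^2\le\alpha$. Hence $\|g-c_0\|_*\le1$.

*Step 2: derivatives of $F$.* Let $Y$ be standard Gaussian, and let $\mathrm{He}_j(Y)$ be its Hermite tensor of order $j\ge1$. Differentiating the Mehler formula gives
$$\nabla^jF(x)=(e^{2\tau}-1)^{-j/2}\,\mathrm E\Big[1_{\mathcal E}\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Y\big)\,\mathrm{He}_j(Y)\Big].$$
For a unit tensor $M$, the variable $\langle M,\mathrm{He}_j(Y)\rangle$ lies in Hermite level $j$. It has mean zero and second moment at most $j!$. The indicator has mean $F(x)$. Cauchy–Schwarz therefore gives
$$\|\nabla^jF\|\le\tau^{-j/2}\sqrt{j!}\,\sqrt{F(1-F)}. \tag{8}$$
Put $y=F+\eta^2$. Then $F^{1-1/m}\le y\,\eta^{-2/m}\le2y$, so Hölder's inequality and (G1) with $p=m$ give
$$\|\nabla^jF\|\le2y\,(m/\tau)^{j/2}\sqrt{j!}. \tag{9}$$

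*Step 3: derivatives of $g$.* On the complex disc $|v-F|\le y/2$ we have $|v|\le3y/2$ and $\operatorname{Re}(v+\eta^2)\ge y/2$. So $\psi$ is holomorphic there and $|\psi|\le4$. Cauchy's estimate gives $|\psi^{(i)}(F)|\le4\,i!\,(2/y)^i$.

By Faà di Bruno's formula,
$$\|\nabla^mg\|\le\sum_\pi|\psi^{(|\pi|)}(F)|\prod_{I\in\pi}\|\nabla^{|I|}F\|,$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. Use (8) for one block of $\pi$ and (9) for the others. Counting ordered partitions into ordered blocks gives $\sum_\pi|\pi|!\prod_{I\in\pi}|I|!=m!\,2^{m-1}$. Therefore
$$\|\nabla^mg\|\le\frac{4\sqrt{F(1-F)}}{y}\Big(\frac m\tau\Big)^{m/2}4^m\,m!\,2^{m-1},$$
and, since $y\ge\eta^2$,
$$\mathrm E_\nu\|\nabla^mg\|^2\le4\eta^{-4}\alpha\,(64m^3/\tau)^m. \tag{10}$$

*Step 4: approximating $g$.* Let $t=\tau/(2^{13}m^3)$ and $r=(I-T_t)^mg$. Then $\|r\|_2^2\le\sum_{j\ge1}(tj)^m\|g_j\|_2^2$. The terms with $j<2m$ contribute at most $(2mt)^m\alpha$. For $j\ge2m$ we have $j^m\le2^mj(j-1)\cdots(j-m+1)$. By (G3) and (10),
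$$\|r\|_2^2\le5\eta^{-4}\alpha\,(128m^3t/\tau)^m=5\eta^{-4}\alpha\,64^{-m}.$$
Since $|r|\le2^m$ and $16^m\ge256\,\eta^{-8}$,
$$\|r\|_4^4\le4^m\|r\|_2^2\le(\eta/2)^4\alpha .$$
These bounds give $\|r\|_*\le\eta/2$.

Expanding $r=(I-T_t)^m(g-c_0)$ by the binomial theorem shows that $g-c_0=r+T_tu$ with $\|u\|_*\le2^m$. Apply Lemma 7 to $u$ with
$$n=\big\lceil3t^{-3/2}\log(2^{m+1}/\eta)\big\rceil=O(\tau^{-3/2}m^{11/2}).$$
After adding $c_0$, we obtain a polynomial $P$ of degree at most $n$ with $\|g-P\|_*\le\eta$.

*Step 5: squaring.* We have $g^2-P^2=2g(g-P)-(g-P)^2$ and $|g|\le1$. Hence
$$\|g^2-P^2\|_2\le2\|g-P\|_2+\|g-P\|_4^2\le3\eta\sqrt\alpha .$$
With (7), this proves the first claim. The second follows from $\|P\|_2\le\|g\|_2+\eta\sqrt\alpha$, because $\|g\|_2^2\le\nu(\mathcal E)$ and $\alpha\le\nu(\mathcal E)$. ∎

**Proof of Theorem 1.** Put $\eta=\tau\delta^2/15$. Let $D$ be the least integer that is at least twice the degree bound in Lemma 8 and satisfies $e^{-\tau D}\le\eta$. It has the stated size. A polynomial of degree at most $D$ has the same first four moments under $\mu$ and $\nu$. This gives property 1 of Definition 2.

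For property 2, fix $\mathcal A$ and $\mathcal E$. Write $\alpha'=\bar\mu(\mathcal A)$, $\alpha=\bar\nu(\mathcal E)$, $f=1_{\mathcal E}$ and $Q=\sum_{j\le D}e^{-\tau j}f_j$. We prove two lower bounds and combine them.

*First bound.* We have $\|Q-T_\tau f\|_2\le\eta\sqrt\alpha$. With $P$ from Lemma 8, the polynomial $Q-P^2$ has degree at most $D$, so
$$\|Q-P^2\|_\mu=\|Q-P^2\|_\nu\le5\eta\sqrt\alpha .$$
If $\mu(\mathcal A)\le1/2$, then $P^2\ge0$ gives $\langle1_{\mathcal A},Q\rangle_\mu\ge-5\eta\sqrt{\alpha\alpha'}$. If $\mu(\mathcal A)>1/2$, then
$$
\begin{aligned}
\langle1_{\mathcal A},Q\rangle_\mu&=\nu(\mathcal E)-\langle1_{\mathcal A^c},Q\rangle_\mu\\
&\ge\nu(\mathcal E)-\|P\|_2^2-5\eta\sqrt{\alpha\alpha'}\ \ge\ -3\eta\,\nu(\mathcal E)-5\eta\sqrt{\alpha\alpha'} .
\end{aligned}
$$
In this second case the first term of (4) contributes $\tau\mu(\mathcal A)\nu(\mathcal E)\ge3\eta\,\nu(\mathcal E)$. So in both cases
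$$\langle1_{\mathcal A},Kf\rangle_\mu\ge-5\eta\,(\alpha\alpha')^{1/2}. \tag{11}$$

*Second bound.* For $1\le j\le D$, the polynomial $f_j$ has mean zero under both measures. In an inner product with $f_j$, replacing a set by its complement therefore changes only the sign. Hölder's inequality and (G1), applied to $\|f_j\|_2^2=\langle1_{\mathcal E},f_j\rangle_\nu$ and to $\langle1_{\mathcal A},f_j\rangle_\mu$, give
$$\|f_j\|_2\le\min\{\alpha^{1/2},3^{j/2}\alpha^{3/4}\},\qquad|\langle1_{\mathcal A},f_j\rangle_\mu|\le\min\{\alpha'^{\,1/2},3^{j/2}\alpha'^{\,3/4}\}\,\|f_j\|_2 .$$
Consequently
$$|\langle1_{\mathcal A},f_j\rangle_\mu|\le\min\{(\alpha\alpha')^{1/2},\,3^j(\alpha\alpha')^{3/4}\}\le3^{j\tau/2}(\alpha\alpha')^{1/2+\tau/8}.$$
The level-zero term of $Kf$ is nonnegative, and $\sum_{j\ge1}e^{-\tau j}3^{j\tau/2}\le3/\tau$. Hence
$$\langle1_{\mathcal A},Kf\rangle_\mu\ge-\frac3\tau\,(\alpha\alpha')^{1/2+\tau/8}. \tag{12}$$

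The geometric mean of the error terms in (11) and (12) is $\delta(\alpha\alpha')^{1/2+\tau/16}$, which proves property 2. ∎

## B Expectation-Polynomial Dropout Neural Networks

### B.1 Proof of Theorem 2

The bound on $s_\nu$ holds because $f$ is $B$-Lipschitz and $2s_\nu(h)^2$ is the mean squared distance between two independent copies of $h$.

For the bound on $d$, we follow the classical proof that contractions decrease a Dirichlet form, keeping track of the error. Let $q$ be the symmetric bilinear form with $q(z,z)=d(z)^2$. First let $z$ be scalar with $|z|<M$, and let $\sigma$ be 1-Lipschitz. Up to additive constants,
$$z=\int_{-M}^M1_{z>u}\,du,\qquad\sigma(z)=\int_{-M}^M\sigma'(u)\,1_{z>u}\,du .$$
The form $q$ is continuous on $L^2(\mu+\nu)$, so
$$d(z)^2-d(\sigma(z))^2=\iint\big(1-\sigma'(u)\sigma'(v)\big)\,q(1_{z>u},1_{z>v})\,du\,dv. \tag{13}$$
For $u\le v$, property 1 of Definition 2 gives
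$$q(1_{z>u},1_{z>v})=\langle1_{z\le u},K1_{z>v}\rangle_\mu+\langle1_{z>v},K1_{z\le u}\rangle_\mu .$$
The first factor in (13) lies in $[0,2]$. By property 2, the right side of (13) is at least
$$-4\delta\int\bar\mu(z>u)^{1/2+\kappa}\,du\int\bar\nu(z>v)^{1/2+\kappa}\,dv .$$
Chebyshev's inequality gives $\bar\nu(z>v)\le\min\{1,s_\nu(z)^2/(v-\mathrm E_\nu z)^2\}$. The last integral is therefore at most $(2+1/\kappa)s_\nu(z)\le2s_\nu(z)/\kappa$, and the same argument applies to $\mu$. We obtain
$$d(\sigma(z))^2\le d(z)^2+\xi^2s_\mu(z)\,s_\nu(z). \tag{14}$$
Summing over coordinates and using Cauchy–Schwarz extends (14) to vectors.

Now put $z=Wh$ and $w=\sigma(z)$. The difference of the two sides of (2) is a positive semidefinite quadratic form, hence a sum of squares of linear forms. Since $q$ is positive semidefinite, (2) remains true with $d$ in place of the Euclidean norm. Using (14), then $\|W\|_{\mathsf{op}}\le B$ and (6),
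$$
\begin{aligned}
d(f(h))^2&\le B^2d(h)^2+d(w)^2-d(z)^2\\
&\le B^2\Big(d(h)^2+\xi^2\big(d(h)+s_\nu(h)\big)s_\nu(h)\Big)\ \le\ B^2\big(d(h)+\xi s_\nu(h)\big)^2 .\qquad∎
\end{aligned}
$$

### B.2 Proof of Theorem 3

We first pass to Gaussian variables. Choose $a_i$ so that a standard Gaussian is at most $a_i$ with the keep probability of bit $i$. Given $S$, draw $G_1,\dots,G_N$ independently. Each $G_i$ is standard Gaussian conditioned on $G_i\le a_i$ if $S_i=1$, and on $G_i>a_i$ otherwise.

Then $S_i=1_{G_i\le a_i}$. The law $\nu$ becomes the standard Gaussian measure, and a $k$-wise independent $\mu$ remains $k$-wise independent. We keep the names $\mu$ and $\nu$. Every activation is a function of $G$ with finitely many values.

Set
$$\tau=(\varepsilon/8)^4,\qquad\kappa=\tau/16,\qquad\xi=\varepsilon/(2L),\qquad\delta=(\xi\kappa/4)^2 .$$
Take $D$ and $K$ from Theorem 1. For large enough $C$ we have $k\ge4D$, so $K$ is a $(\delta,\kappa)$-coupling. It remains to control the effect of a mask bit.

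**Lemma 9.** *Let $\Gamma=1_{G_i\le a_i}$, and let $z$ be a bounded scalar function that does not depend on $G_i$. Then $d(\Gamma z)\le d(z)+4\tau^{1/4}\|z\|_\nu$.*

*Proof.* Write $T=T_\tau$. Comparing Hermite multipliers shows that $\|Kf-Tf\|_\nu\le\tau\|f\|_\nu$ and $\|Kf\|_\nu\le\|Tf\|_\nu$. Since $\Gamma$ and $z$ depend on disjoint coordinates, $T(\Gamma z)=T\Gamma\cdot Tz$.

Let $\omega^2=\|\Gamma\|_\nu^2-\|T\Gamma\|_\nu^2$, so that $\|\Gamma-T\Gamma\|_\nu\le\omega$. Define $\theta\in[0,\pi/2]$ by $\cos\theta=e^{-2\tau}$. Then $\theta\le2\sqrt\tau$. For independent standard Gaussians $Y,Y'$,
$$\omega^2=\Pr[\,Y\le a_i<Y\cos\theta+Y'\sin\theta\,].$$
The stationary process $\varphi\mapsto Y\cos\varphi+Y'\sin\varphi$ crosses $a_i$ upward at most once per period. Hence $\omega^2\le\theta/(2\pi)\le\sqrt\tau$.

By (5), $d(z)^2=d_1(z)^2+d_2(z)^2$, where $d_1(z)=\|z-Kz\|_\mu$ and $d_2(z)^2=\|z\|_\nu^2-\|Kz\|_\nu^2$. The function $\Gamma Kz-K(\Gamma z)$ is a finite sum of square-integrable functions of at most $D+1$ coordinates each. Its $L^2$ norm is therefore the same under $\mu$ and $\nu$, and
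$$
\begin{aligned}
d_1(\Gamma z)&\le\|\Gamma(z-Kz)\|_\mu+\|\Gamma Kz-K(\Gamma z)\|_\nu\\
&\le d_1(z)+\|(\Gamma-T\Gamma)\,Tz\|_\nu+2\tau\|z\|_\nu\ \le\ d_1(z)+3\tau^{1/4}\|z\|_\nu .
\end{aligned}
$$
For the other component,
$$
\begin{aligned}
d_2(\Gamma z)^2&\le\|\Gamma\|_\nu^2\|z\|_\nu^2-\|T\Gamma\|_\nu^2\|Tz\|_\nu^2+2\tau\|z\|_\nu^2\\
&\le d_2(z)^2+(\omega^2+2\tau)\|z\|_\nu^2 .
\end{aligned}
$$
So $d_2(\Gamma z)\le d_2(z)+2\tau^{1/4}\|z\|_\nu$. The triangle inequality in $\mathbb R^2$ completes the proof, since $\sqrt{13}<4$. ∎

As a function, $\mathbf H^{(l-1)}$ does not depend on the bits of $\Gamma^{(l)}$. Put $s_l=s_\nu(\mathbf H^{(l-1)}\odot\Gamma^{(l)})$. Apply Lemma 9 to each coordinate, combine the coordinates by Minkowski's inequality, and then apply Theorem 2. Since $4\tau^{1/4}=\varepsilon/2$, this gives
$$d(\mathbf H^{(l)})\le B_l\Big(d(\mathbf H^{(l-1)})+\frac\varepsilon2\,\beta_l\,1_{p_l<1}+\xi s_l\Big). \tag{15}$$

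If $p_l<1$, then $s_l\le\beta_l$. If $p_l=1$, then $s_l\le B_{l-1}s_{l-1}$, or $s_l=0$ when $l=1$. By induction, $s_l\prod_{i\ge l}B_i\le R$ for every $l$. The input is constant, so $d(\mathbf H^{(0)})=0$. Iterating (15) gives
$$d(\mathbf H^{(L)})\le\frac\varepsilon2R+L\xi R=\varepsilon R .$$
The theorem follows from (6). ∎

### B.3 Proof of Theorem 4

Change the law from $\nu$ to $\mu$ one layer at a time, starting from the last. Consider the step at a layer $l$ with $p_l<1$. The earlier masks have law $\nu$. Condition on them, so that $\mathbf H^{(l-1)}=h$ is fixed.

Apply the construction of Appendix B.2 to the bits of layer $l$ only, treating the later masks as parameters. Lemma 9 gives $d(h\odot\Gamma^{(l)})\le\varepsilon\|h\|/2$, and clearly $s_\nu(h\odot\Gamma^{(l)})\le\|h\|$.

For a fixed later mask $\gamma$ we have $d(z\odot\gamma)^2=\sum_j\gamma_j\,d(z_j)^2$, and likewise for $s_\nu^2$. Each later mask $\Gamma^{(i)}$ is independent of those before it. Applying it therefore multiplies the root mean squares of $d$ and $s_\nu$, taken over the later masks, by $\sqrt{p_i}$. By Theorem 2 and Minkowski's inequality, the root mean square of $d(\mathbf H^{(L)})$ is at most
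$$\Big(\frac\varepsilon2+L\xi\Big)\|h\|\,B_l\prod_{i>l}B_i\sqrt{p_i}\ =\ \varepsilon\|h\|\,B_l\prod_{i>l}B_i\sqrt{p_i}.$$
By (6), this bounds the change in the conditional mean at this step. Average over $h$, use $\mathrm E_\nu\|h\|\le\beta_l$, and sum over $l$. ∎

## C Deterministic Dropout Inference

### C.1 Proof of Theorem 5

We use the construction of Joffe (1974). Let $M$ be the least power of two with $M\ge\max\{N,2^b\}$. Assign to each bit a distinct point of the field $\mathbb F_M$, together with a subset of $\mathbb F_M$ whose density is the bit's keep probability. Each polynomial of degree less than $k$ over $\mathbb F_M$ defines a mask: a bit is 1 when the value at its point lies in its subset. By interpolation, the uniform law on these $M^k$ masks is $k$-wise independent.

Part 1 is Theorem 3. For part 2, append a layer that applies an arbitrary 1-Lipschitz function to one logit, and use Kantorovich duality.

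For parts 3 and 4, fix a class $y$ and write $z$ for the logits. By the second example in §2.1, a tree of at most $\lceil\log_2c\rceil$ layers, each 1-bounded, computes the pair
$$\Big(z_y,\ \log\sum_{y'\ne y}e^{z_{y'}}\Big).$$
Let $t$ be the first entry minus the second. The class probability is $1/(1+e^{-t})$ and the loss is $\log(1+e^{-t})$. The first is computed by one more 1-bounded layer, and the second by a $\sqrt2$-bounded layer. Apply Theorem 3 to the two extended networks. ∎

### C.2 Proof of Theorem 6

In both parts $x=n^{-1/2}(1,\dots,1)\in\mathbb R^n$, and only the input has dropout.

*Part 1.* Let $n$ be the power of two with $k<n\le2k$, and let $a=1/(2\sqrt n)$. After a shift, which the first activation absorbs, the masked inputs lie in $\{-a,a\}$. The map
$$(u,v)\mapsto\tfrac12\big(|u+v|-|u-v|\big)$$
is a 1-bounded layer, with $W$ orthogonal, $\sigma=|\cdot|$, $A=0$ and $U=(1,-1)/\sqrt2$. On $\{-a,a\}^2$ it equals $uv/a$. A binary tree of these layers has depth $\log_2n$ and $R=1$, and outputs $a$ times the product of the signs.

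Its mean under $\nu$ is zero. Conditioning the product to be positive gives an $(n-1)$-wise independent law, under which the mean is $a\ge1/\sqrt{8k}$.

*Part 2.* Let $n=C'k$, where $C'$ is a sufficiently large multiple of 10, and draw a uniform $(n/10)\times n$ matrix over $\mathbb F_2$. By Hoeffding's inequality, the probability that some nontrivial combination of rows has weight below $n/4$ is at most $2^{n/10}e^{-n/8}<1/2$. The probability that some set of at most $k$ columns is dependent is at most $(eC')^k2^{-n/10}<1/2$. Fix a matrix with neither defect. The uniform law $\mu$ on its row space is $k$-wise independent.

Let $\mathcal C$ be the image of the row space under $\gamma\mapsto(2\gamma-\mathbf 1)/\sqrt n$. Its elements are unit vectors with pairwise inner products at most $1/2$.

The first layer is affine and 2-bounded. It produces the state $(y,a)=(2x\odot\Gamma-x,\,0)$. Then, for each $v\in\mathcal C$ in turn, put $t=\langle v,y\rangle-1/2$ and update
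$$(y,a)\ \mapsto\ (y-t_+v,\ a,\ t_+)\ \mapsto\ \big(y-t_+v,\ \max\{a,t_+\}\big).$$
The second map is 1-bounded by §2.1. For the first, put $z=\langle v,y\rangle/\sqrt2$ and $w=\sigma(z)=(|t|-1/2)/\sqrt2$. The map replaces $\langle v,y\rangle$ by $(z-w)/\sqrt2$, appends $(z+w)/\sqrt2$, and leaves all other components unchanged. So (2) holds with equality for $B=1$. The network outputs the final $a$. It has $R=2$ and depth $2|\mathcal C|+2=2^{O(k)}$.

Each update projects $y$ onto a halfspace containing the origin. Thus $\|y\|\le1$ throughout, and the output lies in $[0,1/2]$. An element of $\mathcal C$ is unchanged until its own turn, when $t=1/2$. The mean under $\mu$ is therefore $1/2$.

Under $\nu$, the output is zero unless the initial $y$ satisfies $\langle v,y\rangle>1/2$ for some $v\in\mathcal C$. This has probability at most $2^{n/10}e^{-n/8}<1/2$, so the mean is at most $1/4$. The two means differ by at least $1/4=R/8$. ∎
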